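# A Short Proof of the Representation Capacity Formula for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all contexts share $m$ query features, the least squared error in the Bayes scores equals an eigenvalue tail. This note proves that formula, in arbitrary dimension and under square integrability alone, by rotating one feature of an optimal representation. A small rotation shows that the features span an invariant subspace, and a quarter turn shows that this subspace carries the largest eigenvalues. The proof needs no spectral theorem for compact operators, no trace formula, and no eigenvalue inequality. It also identifies all optimal feature spaces. A separate short argument proves the $O(n^{-2r})$ rate for polynomial features.

## 1 INTRODUCTION

In-context learning can be modeled as Bayesian prediction from a few examples of an unknown task (Xie et al., 2022). Anonymous (2027) considers a learner whose linear head depends on the examples but whose query features do not. The main result of that paper, its Theorem 1, expresses the cost of using only $m$ features as the eigenvalue tail of a covariance operator. The proof there diagonalizes a trace-class operator and then applies the maximum principle of Fan (1949). This note starts from the other end:

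*What does optimality alone force a set of shared features to look like?*

The theorem is a form of the approximation theorem of Schmidt (1907) and Eckart and Young (1936), which has many proofs. For matrices, short arguments use greedy induction (Blum et al., 2020), von Neumann's trace inequality (Bandeira et al., 2026), or Fan's principle derived from interlacing (Garcia et al., 2026). Hilbert-space treatments begin with an eigenbasis of the covariance operator (Younes, 2024, Theorem 21.1; Schwab et al., 2026, Proposition 3.4). Each of these first obtains the eigenvectors and then compares them with a competitor. In the proof below, one variation does both jobs.

The individual ideas are classical. Closest in strategy are the critical-point proofs for matrices in Ottaviani and Paoletti (2015) and Xu et al. (2025, Appendix F). Aldroubi and Tessera (2010) and Azaïez et al. (2017) obtain optimal subspaces from weak limits. Taking weak limits of orthonormal families and then replacing a single member is familiar from Hartree–Fock theory (Lieb and Simon, 1977). The contribution here is to arrange these ideas into a complete proof that skips the spectral theory.

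## 2 PROBLEM SETUP

**Setup.** The model is that of Anonymous (2027). A random task $\tau$ has class probabilities $\pi_{\tau,k}>0$ and class densities

$$h(x)\exp\{\eta_{\tau,k}^\top T(x)-A(\eta_{\tau,k})\},\qquad k=1,\dots,K,\quad T(x)\in\mathbb R^d.$$

Given $\tau$, the context $C$ consists of $n$ independent examples $X_{k,i}$ from each class, and a labeled query $(X,Y)$ is drawn independently of them. The Bayes probabilities and scores are

$$p_k(x)=\mathbb P(Y=k\mid X=x,C),\qquad z_k(x)=\log p_k(x)-\frac1K\sum_{\ell}\log p_\ell(x).$$

A predictor of width $m$ has the form

$$\widehat z_k(x)=w_k(C)^\top\phi(x)+b_k(C),\qquad \phi(x)\in\mathbb R^m, \tag{1}$$

with $\phi,w,b$ measurable. For a fixed query distribution $\nu$, its best possible error is

$$\mathcal R_m(n)=\inf_{\phi,w,b}\mathbb E_C\mathbb E_\nu\|z(X)-\widehat z(X)\|_2^2 .$$

The standing assumption is $\mathbb E_C\mathbb E_\nu\|z(X)\|_2^2<\infty$.

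## 3 OPTIMAL SHARED FEATURES

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\nu)$, and put

$$g_k=z_k-\mathbb E_\nu z_k,\qquad \mathcal K_nf=\mathbb E_C\sum_k\langle g_k,f\rangle g_k .$$

By Cauchy–Schwarz, $\mathcal K_n$ is bounded. It is symmetric and nonnegative. It annihilates constants and takes values in $\mathcal H$, so we regard it as an operator on $\mathcal H$.

**Theorem 1.** *The positive eigenvalues of $\mathcal K_n$ can be listed, with multiplicity, as $\lambda_1\ge\lambda_2\ge\cdots$. Pad the list with zeros if it is finite. Then, for every $m\ge0$,*

$$\mathcal R_m(n)=\sum_{j>m}\lambda_j .$$

*The infimum is attained by orthonormal eigenfunctions for the positive values among $\lambda_1,\dots,\lambda_m$. Moreover, an $m$-dimensional feature space in $\mathcal H$ is optimal if and only if it has an orthonormal basis of eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_m$. In particular, it is unique when $\lambda_m>\lambda_{m+1}$.*

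To see why, take a unit feature $u$ in an optimal space and a unit function $v$ orthogonal to that space. Replacing $u$ by $u\cos t+v\sin t$ cannot help. For $t$ near zero, this says that $\mathcal K_n$ does not couple the space to its complement. For $t=\pi/2$, it says that no eigenvalue outside the space exceeds one inside.

Appendix A.1 gives the complete proof. Beyond orthogonal projection and dominated convergence, it uses three textbook facts:

- Bounded sequences in a Hilbert space have weakly convergent subsequences.
- A real symmetric matrix has an orthonormal eigenbasis.
- Indicators of measurable rectangles span a dense subspace of $L^2$ of a product probability measure.

Table 1 shows what is saved. The usual variational proof of the spectral theorem already contains an existence step and a variation step, at width one. Performing them at width $m$ removes almost everything that normally follows.

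*Table 1: What a complete proof has to establish.*

| Step | Route through the spectral theorem | Appendix A.1 |
|---|---|---|
| $\mathcal K_n$ is compact | Trace-class theory | Not needed |
| A maximizer exists | Weak limit, width one | Weak limit, width $m$ |
| Its span is invariant | Small rotation | Small rotation |
| A complete eigenbasis exists | Deflation and a limit argument | Not needed |
| The leading eigenfunctions are best | Fan's inequality or a substitute | Set $t=\pi/2$ |
| Nothing else is optimal | Equality analysis | No further argument |
| The eigenvalues sum to the total energy | Trace formula | Density of rectangles |

The comparison is between complete proofs. If the eigenbasis and the trace formula are granted, the remainder of Fan's argument takes only a few lines, and no claim is made to shorten that remainder.

**Corollary 2.** *If $\widehat p_m$ is the softmax of an optimal predictor of width $m$, then*

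$$\mathbb E_C\mathbb E_\nu\operatorname{KL}(p(X)\,\|\,\widehat p_m(X))\le\frac14\sum_{j>m}\lambda_j .$$

## 4 POLYNOMIAL FEATURES AND TASK UNCERTAINTY

Anonymous (2027, Theorem 3) also states a rate for explicit features, although the version cited here contains no proof of it. Let $\theta=(\eta_1,\dots,\eta_K)$ have density $q$ on $\mathbb R^{Kd}$, and set

$$V_k(\theta)=-\log\big(q(\theta)\,\mathbb E[\pi_{\tau,k}\mid\theta]\big).$$

**Theorem 3.** *Let $r\ge1$ be an integer. Assume that $A\in C^{r+3}(\mathbb R^d)$ and $V_1,\dots,V_K\in C^{r+3}(\mathbb R^{Kd})$ have bounded derivatives of orders $2,\dots,r+3$, that $\nabla^2A\succeq\alpha I$ for some $\alpha>0$, and that $\mathbb E_\nu\|T(X)\|^{2r+2}<\infty$. Then the $M_r=\binom{d+r}{r}-1$ nonconstant monomials in $T$ of degree at most $r$ attain error $O(n^{-2r})$ as $n\to\infty$. In particular,*

$$\mathcal R_{M_r}(n)=O(n^{-2r}).$$

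The query shifts the averaged statistic of one class by $T(x)/n$. Up to an additive constant, the log marginal likelihood is $n$ times a uniformly smooth function of these averages. Its Taylor remainder after degree $r$ therefore has size $n\cdot n^{-(r+1)}$. Appendix A.3 proves this with one exact change of variables. The bound holds for every context, so no concentration estimate is required.

## A PROOFS

### A.1 Proof of Theorem 1

We first restate the objective by least squares. Write

$$G=\mathbb E_C\sum_k\|g_k\|^2<\infty,\qquad Q(f)=\langle\mathcal K_nf,f\rangle=\mathbb E_C\sum_k\langle g_k,f\rangle^2 .$$

A subspace $\mathcal U\subseteq\mathcal H$ with orthonormal basis $u_1,\dots,u_m$ and orthogonal projection $P_{\mathcal U}$ captures the energy

$$\mathcal E(\mathcal U)=\mathbb E_C\sum_k\|P_{\mathcal U}g_k\|^2=\sum_{i=1}^mQ(u_i).$$

Any features $\phi$, square integrable or not, determine a space $\mathcal U=\mathcal H\cap\operatorname{span}\{1,\phi_1,\dots,\phi_m\}$ of dimension at most $m$, and every such space arises this way. The best head is the projection $\widehat z_k=\mathbb E_\nu z_k+P_{\mathcal U}g_k$. It is measurable in $C$, sums to zero over classes, and has error $G-\mathcal E(\mathcal U)$. Enlarging $\mathcal U$ cannot lower its energy, so for $m\le\dim\mathcal H$,

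$$\mathcal R_m(n)=G-\sup_{\dim\mathcal U=m}\mathcal E(\mathcal U). \tag{2}$$

*Proof.* Fix $m\le\dim\mathcal H$.

**A maximizer exists.** Take orthonormal families $(u_1^\ell,\dots,u_m^\ell)$ whose energies tend to the supremum in (2). Along a subsequence, each $u_i^\ell$ converges weakly. Let $\mathcal U$ be an $m$-dimensional space containing the $m$ limits. For every $f\in\mathcal H$, these limits are orthogonal to $f-P_{\mathcal U}f$, so Bessel's inequality gives

$$\lim_\ell\sum_i\langle f,u_i^\ell\rangle^2=\lim_\ell\sum_i\langle P_{\mathcal U}f,u_i^\ell\rangle^2\le\|P_{\mathcal U}f\|^2 .$$

Put $f=g_k$, sum over $k$, and average over $C$. Dominated convergence, with bound $\sum_k\|g_k\|^2$, shows that $\mathcal U$ attains the supremum.

**Rotate one feature.** Let $\mathcal U$ be any maximizer, and let $u\in\mathcal U$ and $v\in\mathcal U^\perp$ be unit vectors. Extend $u$ to an orthonormal basis of $\mathcal U$. Replacing $u$ by $u\cos t+v\sin t$ keeps the family orthonormal, so

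$$Q(u\cos t+v\sin t)\le Q(u)\qquad\text{for all }t.$$

Differentiating at $t=0$ and evaluating at $t=\pi/2$ give, respectively,

$$\langle\mathcal K_nu,v\rangle=0,\qquad Q(v)\le Q(u).$$

By the first relation, $\mathcal K_n$ preserves both $\mathcal U$ and $\mathcal U^\perp$. Its eigenvalues, with multiplicity, are therefore those of the two restrictions. The restriction to $\mathcal U$ is a symmetric $m\times m$ matrix, so it has an orthonormal eigenbasis. By the second relation, each of its $m$ eigenvalues is at least every eigenvalue on $\mathcal U^\perp$. Thus $\mathcal K_n$ has $m$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$, the space $\mathcal U$ is spanned by corresponding eigenfunctions, and

$$\mathcal R_m(n)=G-\sum_{j\le m}\lambda_j. \tag{3}$$

Any other orthonormal eigenfunctions for these eigenvalues capture the same energy, so they are optimal too. If $\mathcal H$ is finite-dimensional, neither side of (3) changes beyond $m=\dim\mathcal H$. Hence (3) holds for all $m$.

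**Let the width grow.** As a square-integrable function of $(C,x)$, each $z_k$ is an $L^2$ limit of finite sums $\sum_i c_i\mathbf 1_{D_i}(C)\mathbf 1_{B_i}(x)$. Pooling the features $\mathbf 1_{B_i}$ over the $K$ classes gives predictors of the form (1). Therefore $\mathcal R_m(n)\to0$ as $m\to\infty$, and (3) gives $G=\sum_j\lambda_j$. In particular $\lambda_j\to0$, so the list omits no positive eigenvalue. Substituting for $G$ in (3) finishes the proof. □

Only square integrability of the scores was used. Replacing $C$ by $\tau$ therefore also proves the known-task tail formula in Appendix A.1 of Anonymous (2027).

### A.2 Proof of Corollary 2

This is the standard curvature bound, also used by Anonymous (2027), and is included for completeness.

*Proof.* Let $\Lambda(z)=\log\sum_ke^{z_k}$ and $\Delta=\widehat z-z$. Taylor's theorem gives a probability vector $\widetilde p$, the softmax of a point between $z$ and $\widehat z$, such that

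$$\operatorname{KL}(p\,\|\,\widehat p_m)=\Lambda(z+\Delta)-\Lambda(z)-\nabla\Lambda(z)^\top\Delta=\tfrac12\operatorname{Var}_{k\sim\widetilde p}(\Delta_k).$$

The variance is at most $\frac14(\max_k\Delta_k-\min_k\Delta_k)^2\le\frac12\|\Delta\|_2^2$. Take expectations and apply Theorem 1. □

### A.3 Proof of Theorem 3

The substitution below comes from Laplace's method, which Tierney and Kadane (1986) apply to posterior integrals. Here the rescaled integral only has to be bounded, so it is never expanded.

**Lemma 4.** *Let $r\ge1$, and let $W\in C^{r+3}(\mathbb R^N)$ satisfy $\nabla^2W\succeq cI$ with $c>0$. Suppose its derivatives of orders $2,\dots,r+3$ have operator norm at most $B$. For $n\ge1$, put*

$$F(y)=\log\int e^{y^\top\theta-nW(\theta)}\,d\theta .$$

*Then every partial derivative of $F$ of order $r+1$ is bounded on $\mathbb R^N$ by $Ln^{-r}$, where $L$ depends only on $c,B,N,r$.*

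*Proof.* All bounds in this proof depend only on $c,B,N,r$. By strong convexity, $s^\top\theta-W(\theta)$ has a unique maximizer $\mu(s)$. Call the maximum $W^*(s)$. Since $\nabla W(\mu(s))=s$, the inverse function theorem gives $\mu\in C^{r+2}$ and

$$D\mu=\big(\nabla^2W(\mu)\big)^{-1},\qquad\nabla W^*=\mu .$$

Differentiate the first identity repeatedly. The derivatives of $\mu$ of orders $1,\dots,r+1$ are polynomials in the entries of $(\nabla^2W(\mu))^{-1}$ and in derivatives of $W$ of orders $3,\dots,r+2$. They are therefore bounded. By the second identity, so are the derivatives of $W^*$ of order $r+1$.

Substitute $\theta=\mu(s)+v/\sqrt n$. Taylor's formula with integral remainder gives the exact identity

$$F(ns)=nW^*(s)-\frac N2\log n+\log Z(s),\qquad Z(s)=\int e^{-\Psi(s,v)}\,dv, \tag{4}$$

where

$$\Psi(s,v)=\int_0^1(1-a)\,v^\top\nabla^2W\big(\mu(s)+av/\sqrt n\big)\,v\,da .$$

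We have $\frac c2\|v\|^2\le\Psi\le\frac B2\|v\|^2$. By the chain rule, the $s$-derivatives of $\Psi$ of orders $1,\dots,r+1$ are bounded by a constant times $\|v\|^2$. Those of $e^{-\Psi}$ are thus bounded by a constant times the integrable function $(1+\|v\|^{2r+2})e^{-c\|v\|^2/2}$.

Differentiation under the integral now shows that $Z$ has bounded derivatives through order $r+1$. Since $Z\ge(2\pi/B)^{N/2}$, the same holds for $\log Z$. Differentiating (4) with a multi-index $\gamma$ of order $r+1$ yields $n^{r+1}|(\partial^\gamma F)(ns)|\le Ln$. □

*Proof of Theorem 3.* Let $S=(S_1,\dots,S_K)$ with $S_k=\sum_iT(X_{k,i})$, and let $J_k:\mathbb R^d\to\mathbb R^{Kd}$ insert a vector into block $k$. Define

$$W_k(\theta)=\sum_\ell A(\eta_\ell)+\frac{A(\eta_k)+V_k(\theta)}n,\qquad F_k(y)=\log\int e^{y^\top\theta-nW_k(\theta)}\,d\theta .$$

Because $\nabla^2V_k$ is bounded, $\nabla^2W_k\succeq\frac\alpha2I$ for all large $n$. The derivatives of $W_k$ of orders $2,\dots,r+3$ are bounded uniformly in $n$. Hence Lemma 4 applies with a constant independent of $n$.

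The factors $h$ cancel in Bayes' rule, leaving $p_k(x)\propto\exp F_k(S+J_kT(x))$. So $z(x)$ is the vector $\big(F_k(S+J_kT(x))\big)_k$, centered across classes.

Let $P_{k,S}$ be the degree-$r$ Taylor polynomial of $t\mapsto F_k(S+J_kt)$ at $t=0$. Its coefficients are continuous in $S$. By Lemma 4,

$$|F_k(S+J_kt)-P_{k,S}(t)|\le L'n^{-r}\|t\|^{r+1}$$

for all $S$ and $t$, with $L'$ independent of $n$, $S$, and $t$.

Take $\widehat z(x)$ to be the vector $\big(P_{k,S}(T(x))\big)_k$, centered across classes. This predictor has the form (1), with the $M_r$ monomials as features. Centering does not increase Euclidean norm, so

$$\mathbb E_C\mathbb E_\nu\|z(X)-\widehat z(X)\|_2^2\le K(L')^2\,n^{-2r}\,\mathbb E_\nu\|T(X)\|^{2r+2}.$$

□
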